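# The Optimal Use of Weak Monotonicity in Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-negative submodular function is *$m$-weakly monotone* with respect to a constraint if $f(S\cup T)\ge m\cdot f(S)$ for all feasible sets $S$ and $T$. Mualem and Feldman introduced this version of the monotonicity ratio, and they asked how the optimal approximation ratios of submodular maximization problems depend on $m$.

We answer this question for the weak ratio under a matroid constraint. For every $m\in[3/4,1]$, the optimal approximation ratio in the oracle model is
$$\frac{e^m-1}{e\,m}.$$
The algorithm attains this ratio, up to any $\varepsilon>0$, for every $m$ and without knowing $m$. We also show that a cardinality constraint is strictly easier than a matroid constraint for every $m\in[3/4,1)$, although the two constraints have the same threshold at both $m=0$ and $m=1$. For $m\ge0.89$ we determine the cardinality threshold to within $0.27(1-m)^2$.

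## 1 Introduction

The approximability of submodular maximization depends heavily on monotonicity. Under a cardinality or matroid constraint, the optimal ratio for monotone functions is $1-1/e$ [CCPV, NW]. For general non-negative functions the two constraints again share one threshold. It lies between $0.464$ and $0.471$, and was recently characterized as an infimum over an infinite family of instances [CGLSZ].

Many objectives fall between these two cases, for example a coverage term combined with a mild penalty for redundancy. To study them, Mualem and Feldman [MF] call $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ *$m$-monotone* if $f(T)\ge m f(S)$ whenever $S\subseteq T$. This condition involves sets far larger than any solution, and their image summarization objective may satisfy it only for very small $m$. They therefore also call $f$ *$m$-weakly monotone* if
$$f(S\cup T)\ge m\cdot f(S)\qquad\text{for all feasible }S,T .$$
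The image summarization objective is $(1-2k/|\mathcal N|)$-weakly monotone when solutions have at most $k$ elements. Thus, the relevant values of $m$ are close to $1$.

For $m$-monotone functions, [MF] proves the ratio
$$L(m)\triangleq m(1-1/e)+(1-m)/e$$
under both constraints. The proofs apply the monotonicity ratio to level sets of a fractional solution. These sets need not be feasible, so the proofs do not cover the weak ratio. The greedy guarantees of [MF] do carry over: $m(1-1/e)$ for a cardinality constraint and $m/2$ for a matroid. A footnote in Section 6.2 of [MF] anticipates that the $L(m)$ bound for matroids also survives, up to a small error. The conclusion of [MF] asks for the optimal dependence on $m$. As far as we know, no tight ratio has been given under either constraint for any $0<m<1$, for either version of the parameter.

**Remark.** Throughout, $f$ is given by a value oracle and a general matroid by an independence oracle. Algorithms may be randomized, and their ratios hold in expectation. None of our algorithms needs to be told $m$.

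### 1.1 Our Results

Define
$$\rho(m)\triangleq\int_0^1e^{t-1}e^{-(1-m)t}\,dt=\frac{e^m-1}{em},\qquad \rho(0)=1/e .$$

- **Matroid constraint (Section 3).** We obtain $\rho(m)-\varepsilon$ for every $m$. For every $m\ge3/4$, obtaining $\rho(m)+\varepsilon$ requires exponentially many queries. In this range the optimal ratio is therefore strictly convex in $m$, and it is below $L(m)$ unless $m=1$.
- **Cardinality constraint (Section 4).** We obtain $L(m)-\varepsilon$ for $m\ge0.89$, and show that no algorithm beats $L(m)+(1-2/e)\frac{(1-m)^2}{2-m}$. Our algorithm exceeds $\rho(m)$ for every $m\in[3/4,1)$.

| $m$ | 0.75 | 0.8 | 0.9 | 0.95 | 1 |
|---|---|---|---|---|---|
| Matroid, greedy [MF] | 0.375 | 0.4 | 0.45 | 0.475 | 0.5 |
| **Matroid, exact threshold** | 0.5479 | 0.5636 | 0.5966 | 0.6141 | 0.6321 |
| Cardinality, our algorithm | 0.5571 | 0.5748 | 0.6057 | 0.6189 | 0.6321 |
| Cardinality, our inapproximability | 0.5793 | 0.5881 | 0.6081 | 0.6195 | 0.6321 |

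The algorithmic difficulty is to combine two bounds on the damage that a solution causes when it is added to the optimum. Weak monotonicity bounds the damage of an *independent* set. Non-negativity bounds the damage of a random set with *small marginals*. Our matroid algorithm rounds after every step, which keeps the support of its solution independent. It chooses each direction by averaging over the rounding, which keeps the distribution of every coordinate under control. The two bounds then combine to give the factor $e^{-(1-m)t}$ at time $t$.

The matching hard instance has two hidden parts. The algorithm must take elements of the second part to collect its value, and the wrong elements of this part damage the first. A hidden laminar constraint limits the damage that a feasible set can cause.

### 1.2 Additional Related Work

Our matroid algorithm is built from Measured Continuous Greedy [FNS] and swap rounding [CVZ]. Subsamples of a changing independent set appear in non-oblivious local search [FW] and in the Poisson process algorithms of [GKSS, KOSS]. The algorithm of [KOSS] is the closest to ours. It selects swaps according to the current set, whereas our analysis needs directions that are independent of the rounding. Our cardinality algorithm uses the reduction to online linear optimization of [PA], with the exponential parametrization of [Lu]. The new ingredient there is the stopping time and its analysis.

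Our inapproximability results use the symmetry gap method [Von], in the first-order form of Chen et al. [CGLSZ]. The value $\rho(1/2)=2(e^{-1/2}-e^{-1})$ is the hardness constant of Oveis Gharan and Vondrák [OV]. See [FK] for the known connection between that constant and Measured Continuous Greedy, and [AL, FK] for stronger bounds at $m=0$.

Without a constraint, the two monotonicity ratios coincide. The hardness of $1/(2-m)$ in [MF] is then matched by a direct substitution in the unbalanced double greedy bound [BF, Theorem 2.5], so we do not treat that problem.

## 2 Preliminaries and Basic Observations

Write $\mu=1-m$, $n=|\mathcal N|$, $f(u\mid S)=f(S+u)-f(S)$ and $z^+=\max\{z,0\}$. The random set $\mathtt R(y)$ contains every $u$ independently with probability $y_u$, and $F(y)=\mathbb E[f(\mathtt R(y))]$ is the multilinear extension of $f$. The symbols $\vee$ and $\odot$ denote the coordinate-wise maximum and product. Let
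$$w_u(y)\triangleq F(y\vee\mathbf 1_{\{u\}})-F(y)=\mathbb E[f(u\mid\mathtt R(y))]=(1-y_u)\,\partial_uF(y).$$

When analyzing algorithms, we discard elements that belong to no feasible set, fix an optimal solution $OPT$, and normalize $f(OPT)=1$. (The case $f(OPT)=0$ is trivial.) Let $M\le1$ be the largest value of a set with at most one element. Subadditivity gives $0\le f\le nM\le n$.

The algorithms use weak monotonicity only through the function
$$g(S)\triangleq\min_{A\subseteq S}f(OPT\cup A)$$
and its multilinear extension $G$.

**Observation 2.1.** *The function $g$ is non-negative, non-increasing and submodular. It obeys $g(\varnothing)=1$, and $g(S)\ge m$ for every feasible $S$. For every $y\in[0,1]^{\mathcal N}$,*
$$\sum_{u\in OPT}w_u(y)\ge G(y)-F(y).$$

*Proof.* Let $A$ and $A'$ attain $g(S)$ and $g(S')$. Then $A\cup A'$ and $A\cap A'$ are candidates for $g(S\cup S')$ and $g(S\cap S')$, so $g$ inherits submodularity from $f$. The other properties of $g$ follow from the definitions, since subsets of feasible sets are feasible. Finally, submodularity gives $\sum_{u\in OPT}w_u(y)\ge F(y\vee\mathbf 1_{OPT})-F(y)$, and $F(y\vee\mathbf 1_{OPT})\ge G(y)$. ∎

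We also need the standard comparison with the Lovász extension.

**Lemma 2.2** ([Lov]; see [MF, Lemma 2.1])**.** *For a submodular $g$ and $y\in[0,1]^{\mathcal N}$, $G(y)\ge\int_0^1g(\{u: y_u\ge\lambda\})\,d\lambda$.*

Next we describe the framework behind our inapproximability results. Fix rational numbers $\pi_1,\pi_2\in(0,1)$. The ground set is a disjoint union $X\cup Y$, where $|X|/|Y|$ is fixed and $n$ grows. It contains hidden sets $X^*\subseteq X$ and $Y^*\subseteq Y$ of sizes $\pi_1|X|$ and $\pi_2|Y|$.

For a set $S$, the vector $x(S)\in[0,1]^4$ lists the fractions of $X^*$, $X\setminus X^*$, $Y^*$ and $Y\setminus Y^*$ that $S$ contains. For $x\in[0,1]^4$, let
$$\sigma=\pi_1x_1+(1-\pi_1)x_2,\qquad\tau=\pi_2x_3+(1-\pi_2)x_4,\qquad\bar x=(\sigma,\sigma,\tau,\tau).$$
Note that $\bar x(S)$ does not depend on the hidden sets.

**Definition** (following [CGLSZ])**.** A $C^2$ function $H\colon[0,1]^4\to\mathbb R_{\ge0}$ is *balanced* if all its second partial derivatives are non-positive and, at every point with $x=\bar x$,
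$$\frac{\partial_1H}{\pi_1}=\frac{\partial_2H}{1-\pi_1}\qquad\text{and}\qquad\frac{\partial_3H}{\pi_2}=\frac{\partial_4H}{1-\pi_2}.$$

**Theorem 2.3.** *Fix $m\in[0,1)$, positive constants $\gamma,\eta,\xi$ and a balanced function $H$. Let $\mathcal M_0$ be a matroid that does not depend on the hidden sets, and let $\mathcal M$ be a matroid that may depend on them. Assume the following.*

1. *$\mathcal M$ and $\mathcal M_0$ agree on every set $S$ with $\|x(S)-\bar x(S)\|_2\le\xi$.*
2. *$H(x(S\cup T))\ge m\,H(x(S))-\eta$ for all $S,T$ independent in $\mathcal M$.*
3. *$H(x(O))\ge1-\eta$ for some $O$ independent in $\mathcal M$.*
4. *$H(\bar x(S))\le\gamma+\eta$ for all $S$ independent in $\mathcal M_0$.*

*Then no algorithm making $e^{o(n)}$ value and independence queries has ratio $\gamma+6\eta/(1-m)$ for non-negative $m$-weakly monotone submodular functions over the matroids $\mathcal M$.*

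The proof adapts the smoothing argument of [Von, CGLSZ], and appears in Appendix A.

## 3 Maximization subject to a Matroid Constraint

In this section the feasible sets are the independent sets of a matroid. The next two theorems together form our main result.

**Theorem 3.1.** *For every $m\in[0,1]$ and $\varepsilon\in(0,1)$, Rounded Measured Greedy (Algorithm 2) has approximation ratio at least $\rho(m)-\varepsilon$ for maximizing a non-negative $m$-weakly monotone submodular function subject to a matroid constraint. It runs in time polynomial in $n$ and $1/\varepsilon$.*

**Theorem 3.2.** *For every $m\in[3/4,1]$ and constant $\varepsilon>0$, no algorithm making $e^{o(n)}$ queries has approximation ratio $\rho(m)+\varepsilon$ for this problem, even for laminar matroids.*

The matroid used for Theorem 3.2 is partly hidden by its oracle. This affects the bound only in the second order.

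**Theorem 3.3.** *For every $m\in[1/2,1)$ and constant $\varepsilon>0$, no algorithm making $e^{o(n)}$ queries has approximation ratio $\rho\big(m+\frac{2(1-m)^2}{3-2m}\big)+\varepsilon$, even for an explicitly given partition matroid with two parts.*

### 3.1 Analysis of Rounded Measured Greedy

Let $k$ be the rank of the matroid. We add $k$ dummy elements that $f$ ignores, and call a set independent if it has at most $k$ elements and its non-dummy part is independent. This preserves weak monotonicity and lets us assume that $OPT$ is a base. The dummies are counted in $n$ and are deleted from the output. Let $\ell=\lceil4n^3/\varepsilon\rceil$ and $\delta=1/\ell$.

The first procedure turns a sequence of bases into a random vector.

> **Algorithm 1: Round$(Z_1,\dots,Z_i)$**
>
> 1. Let $y\gets\mathbf 0$. If $i\ge 1$, let $B\gets Z_1$.
> 2. For $j=1,\dots,i$:
>    - Let $y\gets y+\delta(\mathbf 1-y)\odot\mathbf 1_{Z_j}$ and $C\gets Z_j$.
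>    - While $B\ne C$:
>      - By a fixed rule, find $u\in C\setminus B$ and $v\in B\setminus C$ such that $B-v+u$ and $C-u+v$ are bases.
>      - With probability $1/j$, let $B\gets B-v+u$, $y_u\gets j\delta$ and $y_v\gets0$.
>      - Otherwise, let $C\gets C-u+v$, $y_u\gets0$ and $y_v\gets\frac j{j-1}y_v$.
> 3. Return $y$.

The pair $u,v$ exists by the symmetric exchange property of bases. The inner loop is not entered for $j=1$.

> **Algorithm 2: Rounded Measured Greedy**
>
> 1. For $i=1,\dots,\ell$:
>    - Draw $\ell^2$ independent sets $R=\mathtt R(y)$, each from a fresh execution $y=\text{Round}(Z_1,\dots,Z_{i-1})$.
>    - For every $u$, let $\hat w_u$ be the average of $f(u\mid R)$ over these sets.
>    - Let $Z_i$ be a base maximizing $\sum_{u\in Z_i}\hat w_u$.
> 2. Return $\mathtt R(y)$ for a fresh execution $y=\text{Round}(Z_1,\dots,Z_\ell)$.

Until the proof of Theorem 3.1, the bases $Z_1,\dots,Z_\ell$ are arbitrary and fixed. Let $y^j$ and $B^j$ be the values of $y$ and $B$ after iteration $j$ of Algorithm 1.

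An exchange removes $u$ and $v$ from the symmetric difference of $B$ and $C$. Hence, in iteration $j$ every element of $B^{j-1}\triangle Z_j$ takes part in exactly one exchange, and no other element takes part in any. By induction, $y^j$ is supported on $B^j$ and $\|y^j\|_\infty\le j\delta$. In particular, the output of Algorithm 2 is independent.

**Lemma 3.4.** *For every $1\le j\le\ell$,*
$$\mathbb E[F(y^j)]\ge\mathbb E[F(y^{j-1})]+\delta\sum_{u\in Z_j}\mathbb E[w_u(y^{j-1})]-n^3\delta^2 .$$

*Proof.* Condition on $y=y^{j-1}$, and let $y'=y+\delta(\mathbf 1-y)\odot\mathbf 1_{Z_j}$. The set $\mathtt R(y')$ is distributed as the union of $\mathtt R(y)$ with an independent sample $\mathtt R(\delta\mathbf 1_{Z_j})$. Keeping only samples of size at most one, and using $0\le f\le n$, we get
$$F(y')\ge(1-k\delta)F(y)+\delta(1-k\delta)\sum_{u\in Z_j}F(y\vee\mathbf 1_{\{u\}})\ge F(y)+\delta\sum_{u\in Z_j}w_u(y)-n^3\delta^2.$$

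An exchange moves $(y_u,y_v)$ from some point $(\delta,c)$ to $(j\delta,0)$ with probability $1/j$, and to $(0,\frac j{j-1}c)$ otherwise. This preserves the mean. Along the segment between the two outcomes, the two coordinates move in opposite directions. Since $F$ is multilinear and $\partial_u\partial_vF\le0$, it is convex on this segment. Thus, no exchange decreases the expectation of $F$. ∎

The next lemma combines weak monotonicity with non-negativity. It assumes nothing about correlations between coordinates.

**Lemma 3.5.** *Let $y\in[0,1]^{\mathcal N}$ be a random vector whose support is always independent. If $\alpha,\beta\ge0$ and $\mathbb E[(y_u-\alpha)^+]\le\beta$ for every $u$, then $\mathbb E[G(y)]\ge1-\mu\alpha-\beta$.*

*Proof.* Order the ground set, and let $\Delta_u(A)=-g(u\mid\{v\in A: v<u\})$. By Observation 2.1, $\Delta_u(A)$ is non-negative and non-decreasing in $A$. Moreover, $\sum_{u\in A}\Delta_u(A)=1-g(A)$.

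Let $B$ be the support of $y$. Every $R\subseteq B$ obeys $1-g(R)\le\sum_{u\in R}\Delta_u(B)$. Averaging over $R=\mathtt R(y)$ yields
$$1-G(y)\le\sum_{u\in B}y_u\Delta_u(B)\le\alpha\sum_{u\in B}\Delta_u(B)+\sum_{u\in\mathcal N}(y_u-\alpha)^+\Delta_u(\mathcal N).$$
The first term on the right equals $\alpha(1-g(B))\le\mu\alpha$. The numbers $\Delta_u(\mathcal N)$ are deterministic and sum to $1-g(\mathcal N)\le1$, so the second term has expectation at most $\beta$. ∎

To apply this lemma, we bound the upper tail of a single coordinate.

**Lemma 3.6.** *For $c>0$, let $\Sigma(c)=\sum_{s=0}^\infty((1-\delta)^s-c)^+$. For every element $u$ and $1\le j\le\ell$, the variable $\omega_j=y^j_u/(j\delta)$ obeys $\mathbb E[(\omega_j-c)^+]\le\Sigma(c)/j$.*

*Proof.* We use induction on $j$, for all $c$ at once. The case $j=1$ holds since $\omega_1\le1$. For $j\ge2$, condition on the first $j-1$ iterations.

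If $u\notin Z_j$, then $\omega_j$ equals $\omega_{j-1}$ with probability $1-1/j$, and equals $0$ otherwise. The claim follows from the induction hypothesis.

If $u\in Z_j$, there are two possibilities.

- If $u\in B^{j-1}$, then $\omega_j=\frac1j+(1-\frac1j)(1-\delta)\omega_{j-1}$.
- If $u\notin B^{j-1}$, then $\omega_{j-1}=0$, and $\omega_j$ equals $1$ with probability $1/j$ and $0$ otherwise.

In both cases, the conditional expectation of $(\omega_j-c)^+$ is at most
$$\tfrac1j(1-c)^++(1-\tfrac1j)\big((1-\delta)\omega_{j-1}-c\big)^+ ,$$
where the first case uses convexity. The induction hypothesis for $c/(1-\delta)$ now gives
$$\mathbb E[(\omega_j-c)^+]\le\frac{(1-c)^++(1-\delta)\,\Sigma\big(c/(1-\delta)\big)}j=\frac{\Sigma(c)}j.\qquad∎$$

**Corollary 3.7.** *For every $0\le j\le\ell$, $\mathbb E[G(y^j)]\ge e^{-\mu j\delta}-\delta$.*

*Proof.* The case $j=0$ is immediate. Otherwise, let $t=j\delta$, $c=e^{-\mu t}$ and $\alpha=tc$. By Lemma 3.6 and the inequality $(1-\delta)^s\le e^{-\delta s}$,
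$$\mathbb E[(y^j_u-\alpha)^+]\le\delta\,\Sigma(c)\le\delta+\int_0^{\mu t}(e^{-z}-c)\,dz=\delta+1-c-\mu\alpha .$$
Apply Lemma 3.5 with the rightmost expression as $\beta$. ∎

*Proof of Theorem 3.1.* Let $\Phi_i=\mathbb E[F(y^i)]$ and $\bar w_u=\mathbb E[w_u(y^{i-1})]$, where the expectations are over Algorithm 1 only. These quantities are functions of the bases chosen by Algorithm 2.

Given $Z_1,\dots,Z_{i-1}$, the estimate $\hat w_u$ has mean $\bar w_u$ and standard deviation at most $n/\ell$. Hence, $\mathbb E\|\hat w-\bar w\|_1\le n^2\delta$. By the choice of $Z_i$, Observation 2.1 and Corollary 3.7,
$$\sum_{u\in Z_i}\bar w_u\ge\sum_{u\in OPT}\bar w_u-\|\hat w-\bar w\|_1\ge e^{-\mu(i-1)\delta}-\delta-\Phi_{i-1}-\|\hat w-\bar w\|_1 .$$
Lemma 3.4 therefore implies
$$\mathbb E[\Phi_i]\ge(1-\delta)\,\mathbb E[\Phi_{i-1}]+\delta e^{-\mu(i-1)\delta}-3n^3\delta^2 .$$

We have $\Phi_0\ge0$ and $(1-\delta)^{\ell-i}\ge e^{-(\ell-i)/(\ell-1)}\ge e^{(i-1)\delta-1}$. Thus, the expected value of the output is
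$$\mathbb E[\Phi_\ell]\ge\sum_{i=1}^\ell\delta\,e^{m(i-1)\delta-1}-3n^3\delta\ge\rho(m)-\delta-3n^3\delta\ge\rho(m)-\varepsilon.\qquad∎$$

### 3.2 Inapproximability for a Matroid Constraint

Theorems 3.2 and 3.3 use the same objective. Fix a rational $p\in(0,1/4]$ and a large integer $\nu$. Below, $o(1)$ denotes a term that vanishes as $\nu\to\infty$, uniformly over all sets. Let
$$q=1-p,\qquad r=\frac qp,\qquad c_1=\frac{1-e^{-q}}q,\qquad c_0=pe^qc_1,\qquad\pi_1=\frac q{\nu+1},\qquad\pi_2=p .$$
Then $r\ge3$, $0<c_0<1$ and $1-(1-c_0)e^{-q}=c_1$. Define
$$A_1=1-(1-c_0)(1-x_1)(1-x_2)^\nu,\qquad A_2=1-(1-c_0)(1-x_2)^{\nu+1},$$
$$H(x)=(1-x_4)A_1+\frac{1-x_3}q\Big(pA_2-c_0(1-x_4)^r\Big).$$
Let $\mathcal M_0$ be the partition matroid given by $|S\cap X|\le|X^*|$ and $|S\cap Y|\le|Y^*|$. Equivalently, it requires $\sigma\le\pi_1$ and $\tau\le p$.

**Lemma 3.8.** *The function $H$ is balanced and non-decreasing in $x_1$ and $x_2$. It obeys $H(x(X^*\cup Y^*))=1$, and $H(\bar x(S))\le\rho(q)+o(1)$ for every $S$ independent in $\mathcal M_0$.*

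*Proof.* Write $z=1-x_4$. The monotonicity in $x_1,x_2$ and the equality $H(1,0,1,0)=1$ are immediate.

Since $A_1,A_2\ge c_0$, we have $H\ge c_0[z+(1-x_3)(p-z^r)/q]$. This bound is linear in $x_3$. It is non-negative at $x_3=1$, and also at $x_3=0$ because $z^r\le z\le qz+p$. Thus, $H\ge0$.

The function $H$ is an affine function minus a non-negative combination of monomials in the terms $1-x_i$. Every exponent is $1$ or at least $2$. Hence, $H$ is $C^2$ with non-positive second partial derivatives.

At a point with $x=\bar x$, the values $A_1$ and $A_2$ coincide. Calling this value $A$, we get
$$\partial_1H=z(1-c_0)(1-\sigma)^\nu,\qquad\partial_2H=\frac{\nu+p}q\,\partial_1H,\qquad q\,\partial_3H=p\,\partial_4H=c_0z^r-pA .$$
Since $(1-\pi_1)/\pi_1=(\nu+p)/q$, the function $H$ is balanced.

If, in addition, $\sigma\le\pi_1$, then $A\le c_1+o(1)$. Consequently,
$$H(\bar x)=\frac{zA-c_0z^{1/p}}q\le\frac{c_1}q\big(z-pe^qz^{1/p}\big)+o(1).$$
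The function in parentheses is concave, and attains its maximum $qe^{-p}$ at $z=e^{-p}$. Finally, $c_1e^{-p}=\rho(q)$. ∎

Weak monotonicity reduces to the following elementary inequalities, which are proved in Appendix B.

**Lemma 3.9.** *Let $p\le\theta\le\min\{\kappa,1/2\}$ and $\kappa\le0.68$. Define $\phi(s)=(1-s/r)^r$ and*
$$h(a,s)=\kappa(r-s)+a(\theta-\phi(s)).$$
*Assume $0\le s\le a\le1$, $0\le b\le a$ and $0\le t\le1-a+b$. Then:*

- *(a) $h(b,s+t)\ge\big(1-\frac1{r-1}\big)h(a,s)$.*
- *(b) If also $s,t\le q$, then $h(b,s+t)\ge q\,h(a,s)$.*

To connect this lemma with $H$, let $S$ and $T$ be independent in $\mathcal M_0$, and write $x=x(S)$ and $x'=x(S\cup T)$. Evaluate $A_1$ and $A_2$ at $x$, and set
$$\theta=\frac{pA_2}{c_0},\qquad\kappa=\frac{p\max\{A_1,A_2\}}{c_0},$$
$$a=1-x_3,\qquad b=1-x_3',\qquad s=rx_4,\qquad t=r(x_4'-x_4).$$

Since $x_2\le q/(\nu+p)$, we have $A_2\le c_1+o(1)$ and $A_1\ge A_2-o(1)$. Thus, for large $\nu$,
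$$p\le\theta\le e^{-q}+o(1)\le\tfrac12\qquad\text{and}\qquad\theta\le\kappa\le\frac q{e^q-1}<0.68 .$$
The constraint $\tau\le p$ gives $s\le a$ when applied to $S$, and $t\le1-a+b$ when applied to $T\setminus S$. So the common hypotheses of Lemma 3.9 hold. By the definition of $H$ and its monotonicity in the first two coordinates,
$$H(x)\le\frac{c_0}q\,h(a,s)\qquad\text{and}\qquad H(x')\ge\frac{c_0}q\,h(b,s+t)-o(1).\tag{1}$$

*Proof of Theorem 3.2.* The case $m=1$ is the hardness for monotone functions [NW, Von]. For $m<1$, we may assume that $m$ is rational, because increasing $m$ shrinks the class of instances and $\rho$ is continuous. Take $q=m$.

For a small $\xi>0$, obtain the laminar matroid $\mathcal M$ from $\mathcal M_0$ by adding the constraint
$$|S\cap(Y\setminus Y^*)|\le(p+\xi)\,|Y\setminus Y^*| .$$
If $S$ is independent in $\mathcal M_0$ and $\|x(S)-\bar x(S)\|_2\le\xi$, then $x_4\le\tau+\xi\le p+\xi$. This gives Condition 1 of Theorem 2.3. Conditions 3 and 4, with $\gamma=\rho(m)$, follow from Lemma 3.8.

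If $S$ and $T$ are independent in $\mathcal M$, then $s,t\le q+r\xi$. Truncating $s$ and $t$ at $q$ preserves the hypotheses of Lemma 3.9. It changes the values of $h$ by $O(\xi)$, since $h$ is $2$-Lipschitz in its second argument. Part (b) of the lemma and (1) give
$$H(x')\ge mH(x)-O(\xi)-o(1).$$
Hence, for any $\eta>0$, all four conditions hold once $\xi$ is small and $\nu$ is large. ∎

*Proof of Theorem 3.3.* Again assume that $m$ is rational. Take
$$q=\frac{2-m}{3-2m}=m+\frac{2(1-m)^2}{3-2m},$$
so that $q\ge3/4$ and $1-1/(r-1)=m$. Apply Theorem 2.3 with $\mathcal M=\mathcal M_0$ and $\gamma=\rho(q)$. Condition 2 follows from Lemma 3.9(a) and (1), and Conditions 3 and 4 follow from Lemma 3.8. ∎

## 4 Maximization subject to a Cardinality Constraint

In this section a set is feasible if it has at most $k$ elements. Let $m_0=(1+3e-e^2)/2\approx0.883$.

**Theorem 4.1.** *For every constant $\varepsilon>0$, there is a polynomial time algorithm that, for every $m\in[1/2,1]$, has approximation ratio at least*
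$$L(m)-2e^{-2}(1-m)(m_0-m)^+-\varepsilon$$
*for maximizing a non-negative $m$-weakly monotone submodular function subject to a cardinality constraint.*

**Theorem 4.2.** *For every $m\in[0,1)$ and constant $\varepsilon>0$, no algorithm making $e^{o(n)}$ queries has approximation ratio $L(m)+(1-2/e)\frac{(1-m)^2}{2-m}+\varepsilon$ for this problem.*

**Corollary 4.3.** *For every $m\in[3/4,1)$, the optimal ratio under a cardinality constraint exceeds the optimal ratio under a matroid constraint by at least $(1-m)/30$. For $m\in[0.9,1)$, it also strictly exceeds the optimal ratio for explicitly given partition matroids.*

*Proof.* We have $L(m)=1-1/e-(1-2/e)\mu$. For $z\in[0,1]$, the inequality $e^{-zt}\le1-zt+z^2t^2/2$ gives
$$\rho(1-z)\le1-\frac1e-\frac ze+\frac{e-2}{2e}z^2 .$$
For $\mu\le1/4$, this shows $L(m)-\rho(m)\ge0.0705\mu$. The ratio of Theorem 4.1 is below $L(m)$ by at most $0.036\mu+\varepsilon$, which proves the first claim.

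The bound of Theorem 3.3 is $\rho(1-z)$ for $z=\mu/(1+2\mu)$. When $\mu\le0.1$ we have $\mu/1.2\le z\le1/12$, and so this bound is at most $1-1/e-0.29\mu<L(m)$. ∎

### 4.1 Analysis of Measured Ascent with Extra Time

Measured growth leaves part of the budget unused when coordinates are not tiny. Under a cardinality constraint, this budget can be spent on any element. We show that whenever the damage to $OPT$ can exceed the amount allowed by $L(m)$, there is unused budget with which to run past time $1$.

Let $\eta=\varepsilon/4$. If $k<\eta^{-3}$, we solve the problem by enumeration, so assume $k\ge\eta^{-3}$. Let $K=(1-\eta)k$ and $P=\{x\in[0,1]^{\mathcal N}:\|x\|_1\le K\}$. For $x\in P$, define
$$y_x(t)=\mathbf 1-e^{-tx},\qquad Q(x)=\min\Big\{\mu,\frac{\|x\|_2^2}K\Big\},\qquad T(x)=1+\frac{Q(x)}e,$$
where the exponential acts coordinate-wise. We assume for now that $m$ is known.

**Lemma 4.4.** *Suppose $y\le\alpha z+\beta\mathbf 1$, where $z\in P$, $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. Then $G(y)\ge1-\mu\alpha-\beta-\eta$.*

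*Proof.* Let $B=\mathtt R(z)$. Since $G$ is non-increasing and multilinear, Lemma 2.2 gives
$$G(y)\ge\mathbb E[G(\alpha\mathbf 1_B+\beta\mathbf 1)]\ge1-\alpha-\beta+\alpha\,\mathbb E[g(B)].$$
By Chebyshev's inequality, $\Pr[|B|>k]\le1/(\eta^2k)\le\eta$. Thus, $\mathbb E[g(B)]\ge m-\eta$. ∎

**Lemma 4.5.** *Let $x\in P$, $Q=Q(x)$ and $T=T(x)$. For $t\in[0,1]$,*
$$G(y_x(t))\ge1-\mu(1-e^{-t})-Q\,(t-1+e^{-t})-\eta .$$
*For $t\in[1,T]$, we have $y_x(t)\in P$ and $G(y_x(t))\ge m-\eta$.*

*Proof.* The claims are trivial if $x=\mathbf 0$ or $t=0$. Consider $t\in(0,1]$, and let $c=t-1+e^{-t}$, so that $0\le c\le t/2$. Note that $y_x(t)\le tx$.

If $Q=\mu$, apply Lemma 4.4 with $\alpha=t$, $\beta=0$ and $z=x$.

Otherwise, $Q=\|x\|_2^2/K>0$. Take $\alpha=1-e^{-t}$, $\beta=Qc$ and $z=(y_x(t)-\beta\mathbf 1)^+/\alpha$. Then $\alpha+\beta\le t\le1$ and $z\le\mathbf 1$. For every element $u$,
$$(tx_u-Qc)^+\le(t-2c)x_u+cx_u^2/Q ,$$
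because the right side is non-negative and exceeds $tx_u-Qc$ by $c(x_u-Q)^2/Q$. Summing over $u$ gives $\alpha\|z\|_1\le(t-2c)K+cK=\alpha K$. Hence $z\in P$, and Lemma 4.4 applies.

Now let $t\in[1,T]$. Since $1-e^{-s}\le s-s^2/e$ for $s\in[0,1]$,
$$\|y_x(t)\|_1\le\|y_x(1)\|_1+(t-1)\|x\|_1\le K-\frac{\|x\|_2^2}e+\frac{QK}e\le K .$$
Apply Lemma 4.4 with $\alpha=1$, $\beta=0$ and $z=y_x(t)$. ∎

Let $\Lambda=L(m)-2e^{-2}\mu(m_0-m)^+$, and define the vector field
$$d(x)=\int_0^{T(x)}e^{t-T(x)}\,w(y_x(t))\,dt .$$

**Lemma 4.6.** *Let $o=(1-\eta)\mathbf 1_{OPT}$. For every $x\in P$,*
$$F(y_x(T(x)))\ge\Lambda-2\eta-\langle d(x),o-x\rangle .$$

*Proof.* Write $y=y_x$, $Q=Q(x)$ and $T=T(x)$, and let $I=\int_0^Te^{t-T}G(y(t))\,dt$. We use the identities
$$\int_0^1e^{t-1}\big(1-\mu(1-e^{-t})\big)dt=L(m),\qquad\int_0^1e^{t-1}(t-1+e^{-t})\,dt=\frac3e-1,$$
and $m-L(m)=(2m-1)/e\ge0$. By Lemma 4.5,
$$\begin{aligned}I+\eta&\ge e^{-Q/e}\big[L(m)-(\tfrac3e-1)Q\big]+(1-e^{-Q/e})\,m\\&=L(m)+e^{-Q/e}\Big[(e^{Q/e}-1)\tfrac{2m-1}e-(\tfrac3e-1)Q\Big]\\&\ge L(m)+e^{-Q/e}\,Q\cdot2e^{-2}(m-m_0)\ \ge\ \Lambda .\end{aligned}$$

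The chain rule gives $\langle w(y(t)),x\rangle=\frac d{dt}F(y(t))$. Observation 2.1 and the non-negativity of $F$ give $\langle w(y(t)),o\rangle\ge(1-\eta)G(y(t))-F(y(t))$. Therefore,
$$\langle d(x),o-x\rangle\ge(1-\eta)I-\int_0^T\frac d{dt}\Big[e^{t-T}F(y(t))\Big]dt\ge(1-\eta)I-F(y(T)).$$
The lemma follows since $I\le1$. ∎

*Proof of Theorem 4.1.* Draw $t$ uniformly from $[0,T(x)]$ and $R=\mathtt R(y_x(t))$. The vector with coordinates $T(x)e^{t-T(x)}f(u\mid R)$ is an unbiased estimate of $d(x)$, and its norm is at most $2n^{3/2}M$.

Starting from $x^1=\mathbf 0$, run $\ell=\lceil4n^4/\eta^2\rceil$ steps of projected gradient ascent over $P$. Step $j$ uses a fresh estimate $\hat d^j$ of $d(x^j)$ and the step size $\lambda=1/(2nM\sqrt\ell)$. Since $o\in P$, the regret bound of [Zin] gives
$$\sum_{j=1}^\ell\langle\hat d^j,o-x^j\rangle\le\frac{\|o\|_2^2}{2\lambda}+\frac\lambda2\sum_{j=1}^\ell\|\hat d^j\|_2^2\le2n^2M\sqrt\ell\le\eta\ell .$$

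Let $x$ be a uniformly random iterate. By Lemma 4.6, $\mathbb E[F(y_x(T(x)))]\ge\Lambda-3\eta$. By Lemma 4.5, $y_x(T(x))\in P$. Pipage rounding [CCPV, Von] turns any point $y$ of a matroid polytope into an independent set of expected value at least $F(y)$, so we get a feasible set of expected value at least $\Lambda-3\eta$.

If $m$ is unknown, run the algorithm for each of the values $\frac12,\frac12+\eta,\dots$ in $[\frac12,1]$ and keep the best output. The run with the largest value not exceeding $m$ loses at most another $\eta$, because $\Lambda$ is $1$-Lipschitz in $m$. ∎

### 4.2 Inapproximability for a Cardinality Constraint

The instance combines a coverage function, a linear function and the directed cut from the matroid base instance of [Von]. As in [Qi], we make one part of the ground set so small that it uses a negligible part of the budget.

*Proof of Theorem 4.2.* Let $\nu$ be a large integer, $\pi_1=\pi_2=\pi=1/(\nu+1)$ and $\lambda=\frac{1-m}{2-m}\le\frac12$. Define
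$$H(x)=(1-2\lambda)\big[1-(1-x_1)(1-x_2)^\nu\big]+\lambda\big[x_1(1-x_3)+\nu x_2(1-x_4)+\tau\big].$$
This function is non-negative and has non-positive second partial derivatives. When $x=\bar x$, it obeys $\partial_2H=\nu\,\partial_1H$ and $\partial_4H=\nu\,\partial_3H$. Thus, it is balanced.

Take $|Y|=\pi|X^*|$, and let $\mathcal M=\mathcal M_0$ be the cardinality constraint with $k=|X^*|+|Y|$. Every feasible set obeys $x_1+\nu x_2\le1+\pi$. The feasible set $X^*\cup(Y\setminus Y^*)$ has value $1-\lambda\pi$ under $H$. On the other hand, for every feasible $S$, as $\nu\to\infty$,
$$H(\bar x(S))\le(1-2\lambda)(1-1/e)+\lambda+o(1)=L(m)+(1-2/e)\frac{(1-m)^2}{2-m}+o(1).$$

It remains to verify Condition 2 of Theorem 2.3. Starting from $x=x(S)$ for a feasible $S$, we raise the coordinates one at a time.

- Raising $x_4$ loses at most $2\pi$, since $\partial_4H=\lambda(1-\pi-\nu x_2)\ge-2\pi$.
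- Raising $x_3$ then loses at most $\lambda x_1(1-x_3)$.
- Raising $x_1$ and $x_2$ afterwards loses nothing.

Moreover, $H(x)\ge(1-2\lambda)x_1+\lambda x_1(1-x_3)\ge(1-\lambda)x_1(1-x_3)$. The total loss is therefore at most
$$\frac\lambda{1-\lambda}H(x)+2\pi=(1-m)H(x)+2\pi .$$
Theorem 2.3 with a large enough $\nu$ completes the proof. ∎

## 5 Conclusion

For a weak monotonicity ratio $m\ge3/4$, the approximability of submodular maximization under a matroid constraint is exactly $(e^m-1)/(em)$. For $3/4\le m<1$, a cardinality constraint is strictly easier.

Several questions remain open. The formula $\rho(m)$ cannot be optimal for all $m$, since $\rho(0)=1/e$, and we do not know where its optimality ends. Gaps of order $(1-m)^2$ remain for cardinality constraints and for explicitly given partition matroids. Finally, our hard instances are only weakly monotone, so they do not determine the thresholds for the ordinary monotonicity ratio.

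## Appendix A. Proof of Theorem 2.3

We first modify $H$ so that it depends only on $\bar x$ near the subspace $x=\bar x$. Constants in $O(\cdot)$ depend only on $H$, $\pi_1$ and $\pi_2$.

Let $D(x)=H(\bar x)-H(x)$ and $d=\|x-\bar x\|_2$. Since $H$ is balanced, both $D$ and $\nabla D$ vanish whenever $x=\bar x$. Taylor's theorem on the segment from $\bar x$ to $x$ gives $|D|=O(d^2)$ and $\|\nabla D\|=O(d)$.

Fix a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For a small $\alpha>0$, let $\psi(x)=\chi(\alpha\ln d)$, with $\psi=1$ when $d=0$. Then $\psi$ is smooth, $\|\nabla\psi\|=O(\alpha/d)$ and $\|\nabla^2\psi\|=O(\alpha/d^2)$. The Hessian of $H+\psi D$ is
$$(1-\psi)\nabla^2H+\psi\,\nabla^2[H(\bar x)]+\nabla\psi\nabla D^\top+\nabla D\nabla\psi^\top+D\,\nabla^2\psi .$$
The first two matrices have non-positive entries, because $x\mapsto\bar x$ is linear with non-negative coefficients. The entries of the other three are $O(\alpha)$.

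All second partial derivatives of $(\sigma+\tau)^2$ are positive constants. Hence, for a constant $C$ independent of $\alpha$, the function
$$\hat H=H+\psi D-C\alpha(\sigma+\tau)^2$$
has non-positive second partial derivatives. We have $|\hat H-H|=O(e^{-2/\alpha}+\alpha)$, and we fix $\alpha$ so that this is at most $\eta$. Furthermore, $\hat H(x)=\hat H(\bar x)$ whenever $d\le e^{-2/\alpha}$.

Let $c=3\eta/(1-m)$ and $f(S)=\hat H(x(S))+c$. This function is non-negative. It is submodular since every partial derivative of $\hat H$ is non-increasing in every coordinate. By Condition 2, all $S,T$ independent in $\mathcal M$ obey
$$f(S\cup T)-mf(S)\ge-3\eta+(1-m)c=0 .$$
By Condition 3, $f(O)\ge1$.

Now choose the hidden sets uniformly at random. Call $S$ *typical* if $\|x(S)-\bar x(S)\|_2\le\min\{\xi,e^{-2/\alpha}\}$. By Hoeffding's inequality for sampling without replacement, every fixed set is typical with probability $1-e^{-\Omega(n)}$.

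Fix the random bits of the algorithm. Run it, up to its query bound, on $\mathcal M_0$ and $f_0(S)=\hat H(\bar x(S))+c$. This run does not depend on the hidden sets. With probability $1-o(1)$, all its queries and its output are therefore typical. In that event, the run on $(f,\mathcal M)$ is identical. Its output $S$ is then independent in $\mathcal M_0$, and Condition 4 gives $f(S)=f_0(S)\le\gamma+2\eta+c$.

Since $f$ is bounded by a constant, the expected value of the output is at most $\gamma+2\eta+c+o(1)$. For large $n$ this is less than $\gamma+6\eta/(1-m)$, and so the same bound holds for some fixed choice of the hidden sets. ∎

## Appendix B. Proof of Lemma 3.9

Recall that $p\le1/4$, $r=q/p\ge3$ and $1+1/r=1/q$. The function $\phi$ is convex and decreasing on $[0,2]$, and it obeys
$$1-s\le\phi(s)\le e^{-s},\qquad\phi(s+t)\le\phi(s)\phi(t),\qquad\frac1e\le\phi(q)=q^r\le\frac{27}{64},\qquad\phi(1)\ge\frac8{27}.$$
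Write $z=1-s/r$, so that $\phi(s)=z^r\le qz+p$. Write also $d=a-b$.

**Part (a).** Since $\kappa,\theta\ge p$, we have $h(a,s)\ge qz+a(p-z^r)\ge0$. Let $w=d+t\le1$. From $b\le a(1-d)\le ae^{-d}$ we get
$$b\,\phi(s+t)\le a\phi(s)e^{-w}\le a\phi(s)(1-w/2).$$
Together with $\theta\le\kappa$, this yields
$$h(a,s)-h(b,s+t)=\kappa t+\theta d-a\phi(s)+b\,\phi(s+t)\le w\big(\kappa-a\phi(s)/2\big).$$
On the other hand, $h(a,s)\ge\kappa(r-1)-a\phi(s)\ge(r-1)(\kappa-a\phi(s)/2)$. The loss is thus at most $h(a,s)/(r-1)$.

**Part (b).** We need to show that
$$\Psi\triangleq h(b,s+t)-q\,h(a,s)=\kappa(q-ps-t)+qa(\phi(s)-\theta)-b(\phi(s+t)-\theta)$$
is non-negative. Since $s\le q$, we have $z\ge q$ and $\phi(s)\ge1/e$. We also use
$$q(q-\theta)\ge3/16>0.17\ge\kappa p.\tag{2}$$

The expression $\Psi$ is concave in $t\in[0,\min\{q,1-d\}]$. For $t=q$, it is linear in $b\in[(a-p)^+,a]$, and the endpoint $b=a-p$ has $t=1-d$. Hence, four cases suffice.

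*Case 1: $t=0$.* Here $\Psi=\kappa qz+(qa-b)(z^r-\theta)$, and $-p\le qa-b\le q$. If $z^r\ge\theta$, then $\Psi\ge p(qz+p-z^r)\ge0$. Otherwise, $\Psi\ge q(z^r-\theta(1-z))\ge q(1/e-p)>0$.

*Case 2: $t=q$ and $b=a$.* Using $s\le a$ and $\theta\ge p$,
$$\Psi\ge a\big[\phi(s)(q-\phi(q))-p(\kappa-p)\big]\ge a\Big[\frac{21}{64e}-0.1075\Big]\ge0 .$$

*Case 3: $t=q$, $b=0$ and $a\le p$.* Now $\phi(s)\ge1-s\ge q$. Thus, $\Psi\ge a[q(q-\theta)-\kappa p]\ge0$ by (2).

*Case 4: $t=1-d$ and $d\ge p$.* Here $\Psi=(\kappa-\theta)(d-p)+\Psi_0\ge\Psi_0$, where
$$\Psi_0=qa\,\phi(s)-(a-d)\,\phi(s+1-d)-p\big(\theta(1-a)+\kappa s\big).$$
For fixed $s$ and $d$, this is linear in $a\in[\max\{s,d\},1]$. We check the possible endpoints.

*Case 4a: $a=1$.* Then $a-d=t$, and
$$\Psi_0\ge\phi(s)(q-te^{-t})-\kappa pq\ge\tfrac1e\big(\tfrac34-\tfrac1e\big)-0.1275>0 .$$

*Case 4b: $a=d\ge s$.* Then $\Psi_0\ge qd\,\phi(d)-p(\theta(1-d)+\kappa d)$. This bound is concave in $d\in[p,1]$, because
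$$(d\,\phi(d))''=-(1-d/r)^{r-2}(2-d/q)\le0 .$$
At $d=p$ it is at least $p[q(q-\theta)-\kappa p]\ge0$. At $d=1$ it is at least $2/9-0.17>0$.

*Case 4c: $a=s\ge d$.* The derivative of $w\mapsto w\,\phi(1+w)$ is
$$\Big(1-\frac{1+w}r\Big)^{r-1}\cdot\frac{q-p-w}q,$$
which is non-negative for $0\le w\le q-p$. Since $0\le s-d\le s-p\le q-p$, we get
$$\Psi_0\ge J(s)\triangleq qs\,\phi(s)-(s-p)\,\phi(s+q)-p\big(\theta(1-s)+\kappa s\big).$$
For $s\in[p,q]$,
$$J''(s)=-qz^{r-2}\Big(2-\frac sq\Big)+(z-p)^{r-2}\Big(2-\frac{s+p}q\Big)\le0 ,$$
because $0\le z-p\le qz$ and $r\ge3$. It therefore suffices to check $s=p$ and $s=q$.

By (2), $J(p)\ge p[q(q-\theta)-\kappa p]\ge0$. At the other endpoint,
$$J(q)=q^{r+2}-(q-p)^{r+1}-p(\theta p+\kappa q).$$
We have $q-p=q^2(1-r^{-2})$ and $(1-r^{-2})^{r+1}\le e^{-1/r}\le q$. Hence, $(q-p)^{r+1}\le q^{2r+3}$. The number $v=q^{r+1}=(1-p)^{1/p}$ lies in $[81/256,1/e]$, and so
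$$J(q)\ge q\,v(1-v)-p(0.68-0.18p)\ge\frac34\cdot\frac{81}{256}\cdot\frac{175}{256}-0.15875>0.\qquad∎$$
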